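# Slow Mixing and Conditional Hardness for Bayesian Multinomial Regression with an Approximate Identity Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamura (2024) replaced the exponential link in multinomial regression by an approximate identity link to obtain a geometrically ergodic Gibbs sampler. In this note, we give three lower bounds that hold although the prior is normal and the data come from the model. All three use specially constructed designs with category-specific covariates. First, with three categories and two coefficients, the spectral gap of the sampler can be exponentially small in the sample size. Second, if noisy 3-XOR is hard, no polynomial-time algorithm can sample the posterior for certain designs in which the covariates and the number of categories are bounded by a large constant. Third, if learning with errors is hard and polynomially many categories and trials are allowed, the same is true of every nonexponential link that is smooth, is efficiently computable and has positive derivative. In the last case the posterior concentrates at the true coefficients, yet no polynomial-time estimator reduces the squared error of the prior mean by a prescribed fraction.

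## 1 Introduction

In multinomial regression, the category probabilities are usually taken proportional to exponentials of linear predictors. Under a normal prior, the posterior is then strongly log-concave for all data, and it can be sampled in time polynomial in the dimension and the condition number; see, for example, Dwivedi, Chen, Wainwright and Yu (2019). Data augmentation for logit and probit models can be slow (Johndrow, Smith, Pillai and Dunson (2019)), but only polynomially so (Lee and Zhang (2024); Ascolani and Zanella (2025)).

For computational reasons, Hamura (2024) proposed replacing the exponential function by
$$\lambda(\xi)=\frac{\xi+\sqrt{\xi^2+4}}{2}.$$
Given gamma and inverse Gaussian latent variables, all the coefficients can then be drawn at once from a normal distribution. Theorem 3.1 of that paper states that the resulting chain is geometrically ergodic for full-rank designs and positive counts. One would like a polynomial mixing bound, at least when the model is true, or else a better algorithm or a better link. Polynomial guarantees are known for other generalized linear models under conditions on the design and the sample size (Altmeyer (2022); Chak and Zanella (2025)).

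Existing lower bounds do not settle this question. Auer, Herbster and Warmuth (1996) produced many local optima for a monotone link by choosing the responses adversarially. Gupta, Jalal, Parulekar, Price and Xun (2024) proved that posterior sampling is hard for typical data, but with a nonnormal prior built from a one-way function. Song, Zadik and Bruna (2021) obtained lattice hardness for a periodic link. Bandeira, Maillard, Nickl and Wang (2023) used normal priors, but treated local Markov chains and a specially built nonlinear regression map. We know of no earlier lower bound against all efficient algorithms for a generalized linear model with a monotone link, a normal prior and data drawn from the model.

In this paper, we obtain such bounds from a simple observation. Under the exponential link, the odds between two categories are monotone along every line in the parameter space. Under other links they need not be. For instance, since $\lambda(-\xi)=1/\lambda(\xi)$,
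$$\frac{\lambda(t+c)}{\lambda(t-c)}=\lambda(c+t)\lambda(c-t),\tag{1.1}$$
so these odds measure $|t|$ and say nothing about the sign of $t$.

Definitions and assumptions are given in Section 1.1. In Section 2, we show unconditionally that Hamura's sampler can be exponentially slow with three categories. In Section 3, assuming that noisy 3-XOR is hard, we rule out all efficient samplers for a bounded number of categories. In Section 4, assuming that learning with errors is hard, we treat all smooth nonexponential links with polynomially many categories. Proofs are in the Supplementary Materials.

### 1.1 Preliminaries

A *link* is a continuous increasing function $g\colon\mathbb R\to(0,\infty)$ such that $\log g$ can be computed on $[-t,t]$ to $t$ binary places in time polynomial in $t$. Suppose that $\beta\sim\mathrm N_p(\mu,\Psi^{-1})$. Given $\beta$, the vectors $y_i=(y_{i,k})_{k=0}^{p_i}$, $i=1,\dots,n$, are independent and multinomial, with $m_i$ trials and probabilities proportional to
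$$1,\quad g(x_{i,1}^\top\beta),\quad\dots,\quad g(x_{i,p_i}^\top\beta).$$
Category $0$ is the *baseline*. For $g=\lambda$, this is the model of Section 3 of Hamura (2024).

An *experiment* is a sequence, indexed by $\nu\to\infty$, of normal priors and random designs $(m_i,p_i,x_{i,k})$. The design has rational entries, is generated in time polynomial in $\nu$, and is independent of $\beta$. The coefficients are drawn from the prior and the responses from the model. The data $D$ consist of the design and the responses.

An algorithm is *efficient* if it is randomized and runs in time polynomial in $\nu$. Let $[\beta]$ be $\beta$ with each entry rounded down to a multiple of $2^{-p}$. The sampling error of an algorithm $A$ is
$$\operatorname{err}(A)=E\big[d_{\rm TV}\{\mathcal L(A(D)\mid D),\ \mathcal L([\beta]\mid D)\}\big]\in[0,1].$$
We describe reductions using real random variables. Their outputs are discrete, and working with polynomially many digits changes the law of the output by $o(1)$.

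Sections 3 and 4 each use one of the following standard conjectures.

**Assumption 1.1 (noisy 3-XOR).** Fix any $0<\eta<1/2$ and let $s\in\{0,1\}^\nu$ be uniform. Consider $200\nu$ independent equations, each consisting of a uniform triple $(j,j',j'')\in\{1,\dots,\nu\}^3$ and the bit $s_j+s_{j'}+s_{j''}\bmod 2$, flipped with probability $\eta$. Given these equations, every efficient algorithm has probability $o(1)$ of returning a vector that agrees with $s$ in at least 90% of its entries.

**Assumption 1.2 (learning with errors).** Fix any integer $C\ge1$. Let $\nu=k^2$ and let $q$ be the least prime with $q\ge\nu^C$. Let $G\in\mathbb Z_q^{k\times\nu}$ and $s\in\mathbb Z_q^k$ be uniform, and let $e$ consist of $\nu$ independent $\mathrm N(0,k^2)$ variables rounded to integers. No efficient algorithm distinguishes $(G,s^\top G+e^\top\bmod q)$ from a uniform pair with inverse polynomial advantage for infinitely many $k$.

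For conjectures of the first kind, see Alekhnovich (2003) and Applebaum, Barak and Wigderson (2010). The second is supported by the quantum reduction of Regev (2009) from worst-case lattice problems.

## 2 The Three-Category Case

### 2.1 Posterior sampling

Let $g=\lambda$. Write $\lambda_{i,k}=\lambda(x_{i,k}^\top\beta)$, $\Lambda_i=\sum_{k=1}^{p_i}\lambda_{i,k}$ and $r_{i,k}=\{(x_{i,k}^\top\beta)^2+4\}^{1/2}$. Sums over $k$ start at $1$.

**Algorithm 2.1 (Hamura (2024)).** One iteration consists of the following steps.

- Draw $u_{i,0}\sim\mathrm{Ga}(m_i,2+2\Lambda_i)$ and $u_{i,k}\sim\mathrm{Ga}(y_{i,k},2/\lambda_{i,k})$.
- Draw $v_{i,k}\sim\mathrm{IGauss}(1/\{(u_{i,k}+u_{i,0})r_{i,k}\},1)$.
- With $\widehat\Psi=\Psi+\sum_{i,k}v_{i,k}(u_{i,k}+u_{i,0})^2x_{i,k}x_{i,k}^\top$, draw
$$\beta\sim\mathrm N_p\Big(\widehat\Psi^{-1}\Big\{\Psi\mu+\sum_{i,k}x_{i,k}(u_{i,k}-u_{i,0})\Big\},\ \widehat\Psi^{-1}\Big).$$

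The chain is reversible. Its spectral gap is the infimum of $E[\{f(\beta')-f(\beta)\}^2]/\{2\operatorname{Var}f(\beta)\}$ over nonconstant square-integrable $f$, where $\beta$ and $\beta'$ are consecutive states in stationarity.

### 2.2 Slow mixing

Fix any normal prior, let $n=p=2$ and $(p_1,p_2)=(2,1)$, and take
$$x_{1,1}=(100,10)^\top,\quad x_{1,2}=(100,-10)^\top,\quad x_{2,1}=(0,1)^\top,\quad (m_1,m_2)=(N,wN).\tag{2.1}$$
Let $P_N$ be the transition kernel of Algorithm 2.1.

**Theorem 2.1.** *There are an integer $w$ and a neighborhood $B$ of $(1,1)^\top$ with the following property. Suppose that the data are generated from the design (2.1) with true value $\beta^*\in B$. Then there are $c>0$ and a compact set $U\subset\{\beta:\beta_1<0\}$ with nonempty interior such that, almost surely for all large $N$,*
$$\sup_{\beta\in U}P_N(\beta,U^c)\le e^{-cN}\qquad\text{and}\qquad\operatorname{gap}(P_N)\le2e^{-cN}.$$

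The design has full rank and all counts are eventually positive, so the hypotheses of Hamura's theorem hold. Nevertheless, a chain started in $U$ reports the wrong sign for $\beta_1$ for exponentially many iterations.

The cause is a spurious mode of the expected log-likelihood. This cannot occur with two categories, or in Hamura's Poisson model. There, with mean responses $M_i(\beta)$ and $r_i=\{(x_i^\top\beta)^2+4\}^{1/2}$, the expected negative log-likelihood $F$ satisfies
$$(\beta-\beta^*)^\top\nabla F(\beta)=\sum_i\{M_i(\beta)-M_i(\beta^*)\}\,x_i^\top(\beta-\beta^*)/r_i>0$$
for all $\beta\ne\beta^*$ when the design has full rank.

## 3 The Case of a Bounded Number of Categories

The posterior in Theorem 2.1 is two-dimensional and can be sampled by other means. In higher dimensions, changing the algorithm need not help.

**Theorem 3.1.** *Let $g$ be a link with $g(\xi)/\xi\to1$ as $\xi\to\infty$, and let $0<\varepsilon<1$. There are a constant $K$ and an experiment such that*

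- *the prior is $\mathrm N_p(0,I)$, $\nu\le p\le K\nu$ and $n\le Kp$;*
- *$m_i=1$ and $p_i\le K$ for all $i$;*
- *each $x_{i,k}$ has at most $K$ nonzero entries, all in $[-K,K]$;*

*and such that, under Assumption 1.1, every efficient algorithm $A$ satisfies*
$$\liminf_{\nu\to\infty}\operatorname{err}(A)\ge1-\varepsilon.$$

The theorem covers $\lambda$ and the softplus link $\log(1+e^\xi)$. Under the exponential link, the same designs give posteriors that can be sampled efficiently for all responses.

The proof starts from the fact that one trial can tell whether a linear form lies in an interval without telling on which side it falls otherwise (Lemma S1.3). Such trials can measure a coefficient accurately unless it is near one of two opposite values, in which case its sign stays unknown. A sum of many such coefficients is, given the data, close to a known number plus an unknown integer. Adding this sum to another linear form conceals everything except the value of that form modulo one. In this way the data encode parity equations, although the prior is normal.

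Because $K$ is fixed, a small fraction of these devices fail and disclose their contents. We treat imperfect concealment as occasional complete disclosure, as Duc, Dziembowski and Faust (2014) did for leaking circuits, and we show that disclosure does not spread.

The constant $K$ is very large and many categories share a covariate vector. Most counts are zero, so these data fall outside the positivity hypothesis of Hamura's theorem. We do not know whether a similar result holds for three categories or for the Poisson model.

## 4 The Case of a General Link

Finally, we ask whether some other replacement for the exponential function would do better.

**Theorem 4.1.** *Let $g$ be a three times continuously differentiable link with $g'>0$, and suppose that $\log g$ is not affine. Let $0<\varepsilon<1$. There is an experiment, indexed by the perfect squares $\nu$, with $p=\nu+1$, $n\le2\nu$, bounded covariate entries, and $m_i$ and $p_i$ bounded by a polynomial in $\nu$. Under its prior, $\beta_1,\dots,\beta_\nu$ are independent standard normal variables, and $\beta_0$ is an independent normal variable with mean $1$ and inverse polynomial variance. The experiment has the following properties.*

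*(i) If $\beta'$ is a draw from the posterior, then $P(\|\beta'-\beta\|\le1/\nu)\to1$.*

*(ii) Under Assumption 1.2, every efficient algorithm $A$ satisfies*
$$P\{\|A(D)-\beta\|^2\le(1-\varepsilon)\nu\}\to0\qquad\text{and}\qquad\operatorname{err}(A)\to1.$$

The prior mean has squared error $(1+o(1))\nu$. Thus the data determine $\beta$, but no efficient method removes a fraction $\varepsilon$ of this error. This applies to variational and optimization methods as well as to Markov chains.

If $\log g$ is affine, the posterior is strongly log-concave. Hence, under Assumption 1.2, the exponential links are the only smooth links with positive derivative that permit efficient posterior sampling in all experiments with polynomially bounded parameters.

The proof uses a local version of (1.1) to disclose each $|\beta_j|$, and then takes $o(\nu)$ accurate linear measurements. To show that the signs cannot be recovered efficiently, we use the lossy-matrix technique of Goldwasser, Kalai, Peikert and Vaikuntanathan (2010).

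# Supplementary Materials

## S1 Lemmas

The first two lemmas concern the design (2.1). They compare the sampler with an EM iteration, in the spirit of Sahu and Roberts (1999). Let $\omega_i=m_i/N$, let $\pi^*_{i,k}$ be the true category probabilities, and put
$$F=\sum_i\omega_iF_i,\qquad F_i(\beta)=\log(1+\Lambda_i)-\sum_k\pi^*_{i,k}\log\lambda_{i,k}.$$
Let $\bar u_{i,0}=\omega_i/(2+2\Lambda_i)$ and $\bar u_{i,k}=\omega_i\pi^*_{i,k}\lambda_{i,k}/2$, and define
$$Q(\beta)=\sum_{i,k}\frac{\bar u_{i,k}+\bar u_{i,0}}{r_{i,k}}x_{i,k}x_{i,k}^\top,\qquad M(\beta)=Q(\beta)^{-1}\sum_{i,k}x_{i,k}(\bar u_{i,k}-\bar u_{i,0}).$$

**Lemma S1.1.** *We have $M(\beta)=\beta-Q^{-1}\nabla F$ and $F(M(\beta))\le F(\beta)-\nabla F^\top Q^{-1}\nabla F/2$.*

**Proof.** Let $r(\xi)=\sqrt{\xi^2+4}$. Then $\lambda^{\pm1}=(r\pm\xi)/2$ and $\lambda'=\lambda/r$. Hence
$$\nabla F=\sum_{i,k}x_{i,k}\frac{2\lambda_{i,k}\bar u_{i,0}-2\bar u_{i,k}/\lambda_{i,k}}{r_{i,k}}=Q\beta-\sum_{i,k}x_{i,k}(\bar u_{i,k}-\bar u_{i,0}),$$
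which gives the identity.

By concavity of the square root, $r(\xi+t)\le r(\xi)+(2\xi t+t^2)/\{2r(\xi)\}$. Thus, at $\xi+t$, both $\lambda$ and $1/\lambda$ exceed their tangents at $\xi$ by at most $t^2/\{4r(\xi)\}$. Applying $\log a'\le\log a+(a'-a)/a$ to $1+\Lambda_i$ and to $1/\lambda_{i,k}$ gives
$$F(\beta+h)\le F(\beta)+\nabla F^\top h+h^\top Qh/2.$$
Take $h=-Q^{-1}\nabla F$. $\square$

**Lemma S1.2.** *Let $R$ be compact with $\min_RF<\min_{\partial R}F$. There are $c>0$ and a compact set $U\subset\operatorname{int}R$ with nonempty interior such that, if $y_{i,k}/m_i\to\pi^*_{i,k}$ for all $i,k$, then $\sup_{\beta\in U}P_N(\beta,U^c)\le e^{-cN}$ for all large $N$.*

**Proof.** Let $U_a=\{\beta\in R:F(\beta)\le a\}$. As $a\downarrow\min_RF$, these sets shrink to the set of minimizers. The minimizers are interior critical points, so they are fixed by $M$. Therefore $U_a\cup M(U_a)\subset\operatorname{int}R$ for all $a>\min_RF$ close enough to $\min_RF$.

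By Sard's theorem, we can choose such an $a$ that is not a critical value of $F$. Put $U=U_a$. Lemma S1.1 gives $F(M(\beta))<a$ on $U$. Hence $M(U)$ is a compact subset of $\operatorname{int}U$ and is at positive distance from $U^c$.

Now run one iteration from $\beta\in U$ and fix $\delta>0$. The gamma variables have shapes of order $N$. By Chernoff's bound, all the ratios $u_{i,k}/(N\bar u_{i,k})$, $k\ge0$, lie within $\delta$ of $1$, except with exponentially small probability.

Let $c_{i,k}=(u_{i,k}+u_{i,0})r_{i,k}$ and $z_{i,k}=c_{i,k}v_{i,k}$. Given $u$, we have $z_{i,k}\sim\mathrm{IGauss}(1,c_{i,k})$, so that $c_{i,k}(z_{i,k}-1)^2/z_{i,k}\sim\chi^2_1$ (Shuster (1968)). Since $c_{i,k}$ is of order $N$, the $z_{i,k}$ also lie within $\delta$ of $1$, except with exponentially small probability.

On these events, $\widehat\Psi/N=Q(\beta)+O(\delta+1/N)$. The next state is then normal with mean $M(\beta)+O(\delta+1/N)$ and covariance $O(1/N)$. All bounds are uniform on $U$, and the result follows by taking $\delta$ small. $\square$

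The third lemma is used for Theorem 3.1. Consider one trial with the baseline, one *yes* category with predictor $K_0\kappa\xi_1$, and $K_0$ *no* categories, each with predictor $\kappa^2\xi_2$. The *correct* outcome is yes if $\xi_1>0>\xi_2$ and no otherwise. Any other outcome, including the baseline, is *wrong*.

**Lemma S1.3.** *Suppose that $g(\xi)/\xi\to1$ as $\xi\to\infty$. For each $0<\gamma<1$, there are integers $\kappa$ and $K_0$ such that the outcome is wrong with probability at most $\gamma$ whenever $|\xi_1|,|\xi_2|\in[\gamma,1/\gamma]$.*

**Proof.** Divide the total weights of the baseline, yes and no by $K_0$. For fixed $\kappa$, as $K_0\to\infty$, they converge uniformly to
$$0,\qquad\kappa\max(\xi_1,0),\qquad g(\kappa^2\xi_2),$$
and the last is at least $g(-\kappa^2/\gamma)>0$.

If $\xi_1<0$, the limiting outcome is no. If $\xi_1>0>\xi_2$, the limiting odds of yes are at least $\kappa\gamma/g(0)$. If $\xi_1,\xi_2>0$, they are at most $\kappa/\{\gamma g(\kappa^2\gamma)\}$, which tends to $0$ as $\kappa\to\infty$. Choose $\kappa$ large and then $K_0$ large. $\square$

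## S2 Proof of Theorem 2.1

First let $\beta^*=(1,1)^\top$. Then $\pi^*_{1,1}=0.54725\ldots$ and $\pi^*_{1,2}=0.44777\ldots$, and direct evaluation gives
$$F_1(-0.2,1)=2.913\ldots,\qquad F_1(-0.1,1)=2.060\ldots,\qquad F_1(0,1)=2.185\ldots.$$
Let $R=[-0.2,0]\times[1-\eta,1+\eta]$, where $\eta>0$ is so small that $F_1>2.1$ on the two sides $\beta_1\in\{-0.2,0\}$.

The function $F_2$ depends only on $\beta_2$ and is uniquely minimized at $1$. Choose $w$ so that $w\{F_2(1\pm\eta)-F_2(1)\}>2.1$. Since $F_1$ is a cross-entropy, it is nonnegative. Hence $F(-0.1,1)<\min_{\partial R}F$. By continuity, this inequality holds for all $\beta^*$ in a neighborhood $B$ of $(1,1)^\top$ that is disjoint from $R$.

Fix $\beta^*\in B$. Almost surely, $y_{i,k}/m_i\to\pi^*_{i,k}$. Lemma S1.2 applied to $R$ gives $U$ and the first inequality.

By identifiability, $\beta^*$ is the unique global minimizer of $F$. The lemma therefore also applies to a small closed ball around $\beta^*$, and it gives a second such set, disjoint from $U$. Let $c$ be the smaller of the two constants. One of the two sets has posterior probability at most $1/2$. Using its indicator in the definition of the gap gives $\operatorname{gap}(P_N)\le2e^{-cN}$. $\square$

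## S3 Proof of Theorem 3.1

**The design.** The coefficients consist of $\beta_0$, of $\nu$ *variable blocks* of size $J_1$, of $30\nu$ *mask blocks* of size $J_2$, and of $30\nu$ noise coefficients. The *ratio* of a coefficient is its quotient by $\beta_0$. Let $T_j$ and $T_i'$ be the sums of the ratios in the $j$th variable block and the $i$th mask block. Let $z_i$ be the ratio of the $i$th noise coefficient.

For each *equation* $i=1,\dots,30\nu$, draw an independent uniform tuple $e_i\in\{1,\dots,\nu\}^4$ and put
$$W_i=\frac12\sum_{j\in e_i}T_j+T_i'+\sigma z_i.$$
Entries of a tuple are always counted with multiplicity.

A *cell* is an interval $(a,b)\subset[-H,H]$ with $Ha\in\mathbb Z$ and $b=a+1/H$. For a linear form $\xi$ in $\beta$, a *query* of $\xi/\beta_0$ on this cell consists of two trials as in Lemma S1.3. One has $(\xi_1,\xi_2)=(\xi-a\beta_0,\xi-b\beta_0)$, and the other has the two entries interchanged. If both outcomes are correct, a yes occurs exactly when $\xi/\beta_0\in(a,b)$.

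A ratio $t$ in a block is *hidden* if $1/2<|t|<1/2+h$. The design queries each ratio in a block on every cell disjoint from this region, and it queries each $W_i$ on every cell. None of the constants chosen below depends on $\nu$, so the size conditions of the theorem hold.

**The constants.** Let $\delta=10^{-7}\varepsilon$. Choose $R$ with $P(1/R\le|\beta_0|\le R)\ge1-\delta$, and call such values of $\beta_0$ *regular*. Unless otherwise stated, we condition on a regular $\beta_0$, and all bounds are uniform in it. The ratios are then independent $\mathrm N(0,\beta_0^{-2})$ variables. We make the following choices in order.

1. Choose a rational $\sigma>0$ with $P(|\sigma z_i|>1/8)\le\delta$. Let $\phi$ be the density of $\sigma z_i$.

2. Set $J_1=L_1/h$ and $J_2=L_2/h$, where $L_1$, $L_2$ and $1/h$ are positive integers. A ratio is hidden with probability between $c_1h$ and $c_2h$, where $c_1,c_2>0$ depend only on $R$. The number $\ell$ of hidden ratios in a block is binomial. Choose $L_1$ and then $\ell_1$ so that, for every $h$, a variable block has $1\le\ell\le\ell_1$ with probability at least $1-\delta/2$.

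3. Let $B_\ell$ be the $\mathrm{Bin}(\ell,1/2)$ mass function, and put $\underline B_\ell(k)=\min_{0\le v\le2\ell_1}B_\ell(k-v)$, where $v$ is an integer. A shift by $v$ moves $B_\ell$ by at most $v\max_kB_\ell(k)$ in total variation. Hence there is $\ell_0$ such that $\sum_k\underline B_\ell(k)\ge1-\delta/3$ for all $\ell\ge\ell_0$. Choose $L_2$ and then $\ell_2\ge\ell_1$ so that, for every $h$, a mask block has $\ell_0\le\ell\le\ell_2$ with probability at least $1-\delta/2$.

4. Choose $h$ so that $3\ell_2h\le1/16$ and so that $\underline\phi(x)=\min_{|e|\le3\ell_2h}\phi(x-e)$ has integral at least $1-\delta/3$. Then choose $X$ so that
$$1(|x|\le X)\sum_k\underline B_\ell(k)\,\underline\phi(x-k-c/2)$$
has integral at least $1-\delta$ for all $\ell_0\le\ell\le\ell_2$ and $c\in\{0,1\}$. Let $q_{\ell,c}$ be this function normalized to a density. These densities are bounded above and away from zero on $[-X,X]$. Hence there is a rational $0<\eta<1/4$ with
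$$q_{\ell,c}\ge4\eta\,q_{\ell,1-c}.\tag{S1}$$

5. Choose a multiple $H$ of $2/h$ with $(2J_1+J_2+1)/H<1/16$. Take it so large that, for each $i$, with probability at least $1-\delta$, both $W_i$ and all the ratios entering it lie in $[-H,H]$.

6. Choose $\gamma$ in Lemma S1.3 so that the expected number of wrong outcomes for any one block, or any one $W_i$, is at most $\delta/4$. This is possible because the number of these trials is now fixed, and each $\xi_1$ and $\xi_2$ is normal with bounded mean and with variance in a fixed finite set of positive numbers.

**The blocks.** Generate each outcome from two independent auxiliary variables. The first selects among the baseline, yes and no, and the second selects uniformly among the no categories.

The *public part* of a block consists of its auxiliary variables, its nonhidden ratios, and the positions and absolute values of its hidden ratios. Given the public part, the signs of the hidden ratios are independent and uniform.

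A block is *exposed* if $\ell$ is outside the range specified above, or if some choice of these signs would produce a wrong outcome in the block. This event is determined by the public part. Each trial of the block involves only one of its ratios, so by symmetry the event has probability at most $\delta/2+2\delta/4=\delta$. The responses of an unexposed block are a function of its public part, because every correct outcome for a hidden ratio is no.

Let $u$ be the number of positive hidden ratios in a block, and let $o$ be the sum of its nonhidden ratios minus $\ell/2$. The sum of all its ratios differs from $o+u$ by at most $\ell h$. Write $(o_j,u_j)$ for variable blocks and $(o_i',u_i')$ for masks, and define
$$b_j(\beta)=u_j\bmod2,\qquad j=1,\dots,\nu.$$
For each equation, define $O_i$, an integer $v_i\in[0,2\ell_1]$ and a bit $c_i$ by
$$O_i=o_i'+\frac12\sum_{j\in e_i\text{ unexposed}}o_j+\frac12\sum_{j\in e_i\text{ exposed}}T_j,\qquad\sum_{j\in e_i\text{ unexposed}}u_j=2v_i+c_i.$$
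If the $i$th mask is unexposed, then
$$W_i-O_i=c_i/2+v_i+u_i'+\Delta_i+\sigma z_i,\qquad|\Delta_i|\le3\ell_2h,\tag{S2}$$
where $\Delta_i$ does not depend on $z_i$.

**Step 1: a sampler recovers $b(\beta)$.** Suppose that the following hold for equation $i$: all its blocks are unexposed, the event in choice 5 occurs, all outcomes for $W_i$ are correct, and $|\sigma z_i|\le1/8$. This has probability at least $1-8\delta$.

On this event the hidden ratios are those that receive no yes. The responses therefore determine $W_i-O_i$ with error less than $1/16$. Let $\hat c_i$ be $0$ or $1$ according as this estimate is nearer to $\mathbb Z$ or to $\mathbb Z+1/2$, with $\hat c_i=0$ if the responses are inconsistent. By (S2), on the same event,
$$\sum_{j\in e_i}b_j(\beta)\equiv\hat c_i\pmod2.\tag{S3}$$

Say that a bit vector *fits* $D$ if it satisfies at least 98% of the equations (S3). By Markov's inequality, with unconditional probability at least $1-401\delta\ge1-\varepsilon/4$, the value $\beta_0$ is regular and $b(\beta)$ fits $D$. Also, $b([\beta])=b(\beta)$ with probability $1-o(1)$.

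Suppose now that $\operatorname{err}(A)\le1-\varepsilon$ for infinitely many $\nu$, and consider only these $\nu$. Put $\hat b=b(A(D))$, with $\hat b=0$ if the output has $\beta_0=0$. Then $\hat b$ fits $D$ with unconditional probability at least $3\varepsilon/4-o(1)$. If both vectors fit, their difference has odd sum on at most 4% of the tuples.

A fixed vector with a fraction $x\in[0.05,0.95]$ of ones has odd sum on a random tuple with probability $\{1-(1-2x)^4\}/2\ge0.17$. By Hoeffding's inequality, the probability that some such vector has odd sum on at most 4% of the tuples is at most $2^\nu\exp(-60\cdot0.13^2\nu)\to0$. Therefore, unconditionally,
$$P(\beta_0\text{ is regular, and }\hat b\text{ or its complement agrees with }b(\beta)\text{ in at least 95\% of entries})\ge\varepsilon/2-o(1).\tag{S4}$$

**Step 2: most equations disclose only a parity.** Condition on the tuples, on all public parts, and on the hidden signs of the variable blocks. The $W_i$ are then independent. If the $i$th mask is unexposed and has $\ell$ hidden ratios, then (S2) shows that the density of $W_i-O_i$ at $x$ is at least
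$$\sum_kB_\ell(k)\,\underline\phi(x-k-v_i-c_i/2)\ge(1-\delta)q_{\ell,c_i}(x).$$
We may therefore generate $W_i$ by tossing an independent coin with heads probability $\delta$. On tails, we draw $W_i-O_i$ from $q_{\ell,c_i}$. On heads, we draw it from the normalized remainder of its density.

Call equation $i$ *exposed* if its mask is exposed or its coin shows heads. These events have probability at most $2\delta$. They are independent of one another, of the tuples and of the variable blocks.

**Step 3: disclosure does not spread.** Let $S_0$ consist of the indices of the exposed variable blocks and all entries of the tuples of exposed equations. Starting from $S_0$, repeat the following operation as long as possible: if a tuple has two or three entries in the current set, add its other entries. Let $S$ be the final set.

Put $t=\lceil300\delta\nu\rceil$. Since $\delta+4\cdot30\cdot2\delta<300\delta$, we have $|S_0|\le t$ with probability $1-o(1)$. Each operation adds at most two indices. If $t$ operations occur, then $t$ unexposed equations have all their entries in the union of $S_0$ and some set of $2t$ indices. The tuples of unexposed equations are independent of $S_0$. Given $|S_0|\le t$, this event therefore has probability at most
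$$\binom{30\nu}{t}\binom{\nu}{2t}\Big(\frac{3t}{\nu}\Big)^{4t}\le\Big(\frac{30\cdot81e^3}{4}\cdot\frac t\nu\Big)^t\le2^{-t}$$
for large $\nu$. Thus $|S|\le3t\le\nu/100$ with probability $1-o(1)$.

Call an equation *internal* if all its entries lie in $S$, and *external* otherwise. External equations are unexposed and have at most one entry in $S$. Replacing their tuples by any other tuples with at most one entry in $S$ changes neither $S$ nor the set of internal equations. Hence, given the public parts, the coins, $S$, and the internal equations with their tuples, the external tuples are independent and uniform among such tuples.

**Step 4: the reduction.** Take an instance of Assumption 1.1 with noise rate $\eta$ and secret $s$. Keep its first $100\nu$ equations. Group the others by their first index and add them in disjoint pairs within each group. This gives at least $49\nu$ independent equations in four uniform indices, with noise rate $2\eta(1-\eta)$.

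Independently of the instance, generate $\beta_0$, and stop if it is not regular. Generate the public parts, the coins and the tuples, and compute $S$. Generate the hidden signs of the variable blocks in $S$ and of the exposed masks. These quantities suffice to generate the responses of all blocks, all the $O_i$, and the $W_i$ of all internal equations.

For $j\notin S$, the block is unexposed and has at least one hidden ratio. The bits $b_j$, $j\notin S$, are thus uniform and independent of everything generated so far. We identify them with the unknown bits $s_j$.

Discard the given equations that have an index in $S$. With probability $1-o(1)$, at least $30\nu$ of each length remain. In each external tuple, replace the three or four entries outside $S$ by the indices of an unused given equation of that length. By Step 3, this leaves the joint law unchanged.

Take the right-hand side of that equation, and add the known $u_j$ modulo $2$ if the tuple has an unexposed entry $j\in S$. The result $\tilde c_i$ is $c_i$, flipped independently with a known probability $\eta'\le2\eta$. Draw $W_i-O_i$ from
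$$\frac{(1-\eta')q_{\ell,\tilde c_i}-\eta'q_{\ell,1-\tilde c_i}}{1-2\eta'},$$
which is a density by (S1). Averaging over the flip gives exactly $q_{\ell,c_i}$, as Step 2 requires. Finally, generate the responses to the queries of every $W_i$.

Up to an event of probability $o(1)$, we have efficiently produced $D$ so that $(D,b)$ has its correct law given $\beta_0$, with $b_j=s_j$ for all $j\notin S$. Run $A$ and return $\hat b$ or its complement at random. By (S4) and Step 3, the result agrees with $s$ in at least 94% of its entries with probability at least $\varepsilon/4-o(1)$. This contradicts Assumption 1.1. $\square$

## S4 Proof of Theorem 4.1

**The design.** Let $\psi=\log g$. If $\psi''/\psi'^2=-(1/\psi')'$ were constant, then $1/\psi'$ would be a positive affine function on $\mathbb R$, and hence constant. Since $\psi$ is not affine, there are rationals $a$ and $b$ at which $\psi''/\psi'^2$ takes different values. With $\rho=\psi'(a)/\psi'(b)$, the function $t\mapsto\psi(a+t)-\psi(b+\rho t)$ has zero first derivative and nonzero second derivative at $0$.

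Choose $R\ge1$ with $E[Z^21(|Z|\le R)]>1-\varepsilon/2$ for $Z\sim\mathrm N(0,1)$. Choose a rational $0<\eta\le\varepsilon/(40R^2)$ and an integer $C\ge10+2/\eta$. Put
$$\tau=\nu^{-2C},\qquad m=\tau^{-5},\qquad d=\lceil\eta\nu/\log\nu\rceil,$$
so that $m^{1/2}\tau^2=\nu^C$. Let $\tilde\rho$ be a rational within $\tau^2$ of $\rho$, computed by finite differences. The prior of $\beta_0$ is $\mathrm N(1,\tau^8)$. Every observation has $m$ trials.

- For $j=1,\dots,\nu$, observation $j$ has a first group of $m^2$ categories with predictor $a\beta_0+\tau\beta_j$ and a second group of $m^2$ categories with predictor $b\beta_0+\tilde\rho\tau\beta_j$.
- For $i=1,\dots,d$, observation $\nu+i$ is binomial with predictor $\tau^2\sum_{j=1}^\nu a_{ij}\beta_j$. The $a_{ij}$ are independent and uniform on the multiples of $2^{-\nu}$ in $[0,1)$.

Let $\mathcal G$ be the set of $\beta$ with $|\beta_0-1|\le\tau^3$ and $\nu^{-2}\le|\beta_j|\le\log\nu$ for all $j\ge1$. Its prior probability tends to $1$. On $\mathcal G$, a trial of observation $j\le\nu$ falls in the baseline with probability $O(m^{-2})$. By Taylor's theorem, it falls in the first group with probability
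$$\theta_0+\theta_2\tau^2\beta_j^2+O(\tau^3\log^3\nu),\tag{S5}$$
where $0<\theta_0<1$ and $\theta_2\ne0$ are constants. Within each group the category is uniform. The binomial predictors are $o(1)$ on $\mathcal G$, and near $0$ the derivative of $g/(1+g)$ is bounded above and away from zero.

**Proof of (i).** By Chebyshev's inequality, with probability $1-o(1)$, we have $\beta\in\mathcal G$ and all first-group proportions and binomial proportions lie within $\nu m^{-1/2}$ of their means under $\beta$. The pair $(\beta',D)$ has the same law as $(\beta,D)$, so the same holds for $\beta'$. On both events,
$$\max_{j\ge1}|\beta_j^2-\beta_j'^2|=O(\nu^{1-C}),\qquad\max_i\Big|\sum_ja_{ij}(\beta_j-\beta_j')\Big|=O(\nu^{1-C}).$$
In particular, $\big||\beta_j|-|\beta_j'|\big|=O(\nu^{(1-C)/2})$. For large $\nu$, the set $S=\{j\ge1:\beta_j\beta_j'<0\}$ therefore satisfies
$$\Big|\sum_{j\in S}a_{ij}\beta_j\Big|\le\nu^{2-C/2},\qquad i=1,\dots,d.\tag{S6}$$

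For fixed $\beta\in\mathcal G$ and fixed nonempty $S$, each inequality in (S6) has probability at most $2\nu^{4-C/2}+2^{-\nu}\le\nu^{5-C/2}$ over the design. Hence (S6) holds for some nonempty $S$ with probability at most $2^\nu\nu^{-(C/2-5)d}\le(2/e)^\nu$. Thus, with probability $1-o(1)$, we have $S=\emptyset$ and $\|\beta'-\beta\|=O(\nu^{1-C/2})\le1/\nu$.

**Proof of (ii).** Let $k$ and $q$ be as in Assumption 1.2. Let $B\in\mathbb Z_q^{d\times k}$ and $G\in\mathbb Z_q^{k\times\nu}$ be uniform, and let $E$ have independent rounded $\mathrm N(0,k^2)$ entries. Replacing one row at a time shows that an efficient test has advantage $o(1)$ in distinguishing a uniform $U\in\{0,\dots,q-1\}^{d\times\nu}$ from
$$U=BG+E\bmod q.\tag{S7}$$

Consider the following test. Given $U$, draw $\beta$ from the prior and reject if $\beta\notin\mathcal G$. Write $\beta_j=r_js_j$ with $r_j=|\beta_j|$ and $s\in\{\pm1\}^\nu$, and let $L=\nu^5$. Draw $Z_{ij}$ uniformly from $\{0,\dots,\lfloor Lr_j\rfloor-1\}$ and $V_{ij}$ uniformly from $[0,1)$. Let $a_{ij}$ be
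$$\tilde a_{ij}=\frac{Z_{ij}+(U_{ij}+V_{ij})/q}{Lr_j}$$
rounded down to a multiple of $2^{-\nu}$. Generate the responses from the model, and accept if $\|A(D)-\beta\|^2\le(1-\varepsilon)\nu$.

First, suppose that $U$ is uniform. Given $\beta$, the $\tilde a_{ij}$ are independent, and each is within $1/(Lr_j)\le\nu^{-3}$ of the uniform law on $[0,1)$ in total variation. The acceptance probability thus differs by $o(1)$ from the probability in (ii). It remains to show that it is $o(1)$ under (S7).

Under (S7), with probability $1-o(1)$, all entries of $E$ are at most $\nu$ in absolute value. Let $f=Gs\bmod q$, and let $w_i\in\{0,\dots,q-1\}$ be the $i$th entry of $Bf\bmod q$. Since $Us\equiv Bf+Es\pmod q$, there are integers $z_i$ with $|z_i|\le\nu^7$ such that
$$\sum_ja_{ij}\beta_j=\frac{z_i+w_i/q}{L}+O\Big(\frac{\nu^2}{qL}+\nu^22^{-\nu}\Big)=\frac{z_i+w_i/q}{L}+O(\nu^{-C-3}).\tag{S8}$$
For large $\nu$, the pair $(f,z)$ takes at most $q^k(3\nu^7)^d\le e^{8\eta\nu}$ values.

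Next, modify the responses by removing the baseline from the first $\nu$ observations and dropping the error terms in (S5) and (S8). By Pinsker's inequality, the distance between $\mathrm{Bin}(m,\theta)$ and $\mathrm{Bin}(m,\theta')$ is $O(m^{1/2}|\theta-\theta'|)$ when $\theta$ and $\theta'$ are bounded away from $0$ and $1$. The total change in law is therefore
$$O(\nu/m+\nu^{1-C}\log^3\nu+d\nu^{-3})=o(1).$$

The modified data depend on $s$ only through $(f,z)$. Fix all the randomness other than $s$, including the uniform variables used to generate the responses and the coins of $A$. Then $s$ is still uniform, and the output of $A$ belongs to a fixed list of at most $e^{8\eta\nu}$ vectors.

Finally, by the law of large numbers, we may assume that $\sum_jr_j^21(r_j\le R)\ge(1-\varepsilon/2)\nu$. Let $\alpha=1/(2R^2)$. For any fixed vector $x$ and any $j$ with $r_j\le R$,
$$E\big[e^{-\alpha(x_j-r_js_j)^2}\big]=e^{-\alpha(x_j^2+r_j^2)}\cosh(2\alpha x_jr_j)\le e^{-\alpha r_j^2},$$
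since $\cosh t\le e^{t^2/2}$. By Markov's inequality,
$$P\{\|x-\beta\|^2\le(1-\varepsilon)\nu\}\le e^{-\alpha\varepsilon\nu/2}\le e^{-10\eta\nu}.$$
A union bound over the list shows that the test accepts with probability at most $e^{-2\eta\nu}+o(1)$. This proves the first assertion of (ii).

Given $D$, both $A(D)$ and $[\beta']$ are independent of $\beta$. Hence
$$\operatorname{err}(A)\ge P(\|[\beta']-\beta\|\le1)-P(\|A(D)-\beta\|\le1)\to1$$
by (i) and the first assertion. $\square$
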